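# Optimal Gradient Sparsification for Accelerated Distributed Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic convex optimization in $d$ dimensions when each worker sends $c$ gradient coordinates on average and messages arrive with delay $\tau$. We give a coordinate-wise adaptive method whose error after $T$ messages is
$$O\Big(\frac{D\,\Sigma_c}{\sqrt T}+\frac{\Lambda\,\big(\tau\log_2\log_2(4d/c)+d/c\big)^2}{T^2}\Big).$$
Here $D$ is the diameter, $\Lambda$ measures smoothness, and $\Sigma_c$ is an explicit functional of the noise distribution. The method knows neither $\Lambda$ nor $\Sigma_c$. The first term can be $\sqrt{d/c}$ times smaller than under uniform sparsification, and we prove a lower bound of the same form for every bounded distribution of gradient magnitudes. The main tool is an online sparsification rule that is $3/(2\sqrt2)$-competitive with the best schedule of selection probabilities in hindsight. This ratio is optimal.

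## 1 INTRODUCTION

Large models are usually trained on many machines at once. A central server holds the parameter, and local workers return stochastic gradients. These gradients are out of date when they arrive, and they are expensive to send. This paper asks how small both costs can be made when the server uses coordinate-wise adaptive learning rates.

**System architectures.** In an asynchronous system the server does not wait for slow workers. For smooth convex problems, the resulting delay affects only a lower-order term [2], of order $\tau/T$ for SGD [4, 25]. The method of [6] attains this order on bounded domains without knowing the smoothness or the noise. Discarding stale gradients and averaging fresh ones [5, 27] gives the accelerated term $\tau^2/T^2$, which matches the Euclidean lower bound of [4]. The accelerated guarantees stated in [5, 27] use full gradients and known problem constants.

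**Gradient compression.** Unbiased sparsification keeps each coordinate with some probability and rescales it [28]. Analyses usually charge it a worst-case variance factor $d/c$, as in the asynchronous method of [26]. Non-uniform probabilities can do better. In [21] they are computed from known bounds on the partial derivatives. In [8, 22] they are learned from bandit feedback, and compete with the best *fixed* distribution up to an additive regret.

Workers that keep memory can instead move the cost of compression into lower-order terms, by error feedback or repeated transmission [14, 19, 25]. That is a different model. Here each message is formed from one fresh stochastic gradient and the server's request.

**Adaptive optimization.** AdaGrad [12] and AMSGrad [24] give every coordinate its own learning rate. The closest work to ours is the manuscript [3], which analyzes AMSGrad with delayed, sparsified gradients $\tilde g_t$. Up to problem constants, its main result (Theorem 3 there) bounds the regret by
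$$\frac{\sqrt T}{p_{min}}+\sqrt{\log T}\;\mathbb E\sum_{i=1}^d\|\tilde g_{1:T,i}\|+\tau^2\log T,$$
where $p_{min}$ is the smallest nonzero selection probability ever used. The manuscript proposes a greedy rule to reduce the middle term, but does not bound the value this rule achieves. Moreover, $p_{min}$ can be arbitrarily small under that rule.

**Our contributions.** Two questions are left open: 1) How well can the probabilities be chosen online? 2) What rate is then possible under delay? Our results are as follows.

- A corrected form of the rule in [3] keeps $\mathbb E\sum_i\|\tilde g_{1:T,i}\|$ within a factor $3/(2\sqrt2)\approx1.061$ of the benchmark set by the best *time-varying* probabilities in hindsight, with no additive term (Theorem 1). No online unbiased sparsifier has a smaller ratio (Theorem 2).
- Our main result is the rate in the abstract (Theorem 3 and Corollary 1). Under the assumptions of [3], its regret form has no $p_{min}$ and no $\log T$, and is linear in $\tau$. The accelerated rate holds when convexity and smoothness extend to $\mathbb R^d$.
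- The noise term is optimal up to a constant against all sparsifiers that select by magnitude. It is optimal up to $O(\sqrt\kappa)$ against all protocols with $\kappa c$ bits per message (Theorem 4). To our knowledge, this noise term was not previously attained for unknown noise, even without delay.

These guarantees are for a new algorithm. Remark 1 shows why AMSGrad has to be replaced.

**Roadmap.** Section 2 sets up the problem, and Section 3 treats adaptive updates with arbitrary probabilities. Section 4 develops the sparsification rule. Section 5 proves the main theorem, Section 6 proves the lower bound, and Section 7 concludes.

## 2 BACKGROUND AND NOTATIONS

**Notations.** We write $\|\cdot\|$ for the $l_2$ norm, $\|x\|_V^2=\sum_iV_ix_i^2$, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. Absolute values, squares and roots of vectors are element-wise, and $0/0=0$. The budget is an integer $c\in[d]$, and $s=c/d$. The letter $\pi$ denotes a probability vector with positive entries. The notation $O(\cdot)$ hides absolute constants unless stated otherwise.

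### 2.1 Gradient sparsification

Let $\mathcal Q(g)$ be the set of $q\in[0,1]^d$ such that $\sum_iq_i\le c$ and $q_i>0$ whenever $g_i\ne0$. Sparsifying $g$ with $p\in\mathcal Q(g)$ means sending
$$\tilde g_i=\begin{cases}g_i/p_i,&\text{with probability }p_i,\\0,&\text{otherwise.}\end{cases}$$
For a square-integrable random sequence $g_1,\dots,g_T$, our benchmark is
$$\mathrm{OPT}=\inf_{q_t\in\mathcal Q(g_t)}\ \sum_{i=1}^d\Big(\mathbb E\sum_{t=1}^T\frac{g_{t,i}^2}{q_{t,i}}\Big)^{1/2}.$$
The objective is the usual second-moment bound for adaptive methods with sampled coordinates [21]. Each $q_t$ may depend on the entire sequence, including its future.

We will also use the norm
$$N_\pi(x)=\Big[\sum_i\frac{x_i^2}{\pi_i}+\frac1c\Big(\sum_i\frac{|x_i|}{\sqrt{\pi_i}}\Big)^2\Big]^{1/2}.$$
Taking $u=|x|/\sqrt\pi$ and $q_i=\min\{1,cu_i/\|u\|_1\}$ shows that
$$\sum_i\frac{x_i^2}{q_i\pi_i}\le N_\pi(x)^2\quad\text{for some }q\in\mathcal Q(x).\tag{1}$$

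### 2.2 Stochastic convex optimization

We minimize $f$ over $\mathcal W\subset\mathbb R^d$, with minimizer $w^*$. A query at $w$ returns a fresh sample $g(w)=\nabla f(w)+\xi(w)$, whose law depends only on $w$. The regret of the query points $w_t$ is $\sum_{t\le T}(f(w_t)-f(w^*))$. Define the noise level at budget $c$ by
$$\Sigma_c^2=\inf_\pi\,\sup_{w\in\mathcal W}\mathbb E\,N_\pi(\xi(w))^2 .$$
Dropping the $1/c$ term of $N_\pi$ defines the uncompressed level $\Sigma_\infty$. If $\mathbb E\|\xi(w)\|^2\le\sigma^2$ and $\mathbb E\,\xi_i(w)^2\le\sigma_i^2$ for all $w$, then
$$\Sigma_c\le\sqrt{2/s}\;\Sigma_\infty\le\sigma\sqrt{2d/s},\qquad \Sigma_c\le\sqrt2\sum_i\sigma_i+\sqrt{2/c}\,\Big(\sum_i\sigma_i^{2/3}\Big)^{3/2}.\tag{2}$$
The first chain follows from Cauchy–Schwarz and the uniform $\pi$. For the second bound, average the probability vectors proportional to $(\sigma_i)$ and $(\sigma_i^{2/3})$, and apply Minkowski's inequality.

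The factor $s^{-1/2}$ is the price of uniform sparsification, and it can disappear entirely. If $\sigma_i\le i^{-2}$, then $\Sigma_1=O(1)$ in every dimension. If the noise has at most $c$ nonzero entries, at arbitrary random positions, then $\Sigma_c\le\sqrt2\,\Sigma_\infty$.

## 3 ADAPTIVE OPTIMIZATION WITH SPARSIFIED GRADIENTS

We begin without delay, under the following assumptions.

- **A1.** (Convexity) $\mathcal W$ is convex and compact, and $f$ is convex and differentiable on it.
- **A2.** (Bounded diameter) $\|w-z\|_\infty\le D$ for all $w,z\in\mathcal W$.
- **A3.** (Bounded variance) $\mathbb E\,\xi(w)=0$ and $\sup_w\mathbb E\|\xi(w)\|^2<\infty$.

Unlike [3], we do not assume bounded gradients. Our update is diagonal AdaGrad with hints, in the style of [13, 21].

> **Algorithm 1: AdaGrad with hints**
>
> Initialize $y_0\in\mathcal W$ and $V_0=0$. For $k=1,2,\dots$:
>
> 1. Receive a hint $m_k$ and play $z_k\in\arg\min_{z\in\mathcal W}\ \langle m_k,z\rangle+\frac12\|z-y_{k-1}\|^2_{V_{k-1}}$.
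> 2. Receive $\ell_k$. Set $\nu_k=\big(\sum_{j\le k}(\ell_j-m_j)^2\big)^{1/2}$ and $V_k=\sqrt2\,\nu_k/D$.
> 3. Set $y_k\in\arg\min_{y\in\mathcal W}\ \langle\ell_k,y\rangle+\frac12\|y-y_{k-1}\|^2_{V_{k-1}}+\frac12\|y-z_k\|^2_{V_k-V_{k-1}}$.

The following bound is standard. We include its proof to fix the constant.

**Lemma 1.** *For every $w\in\mathcal W$, $\ \sum_{k\le K}\langle\ell_k,z_k-w\rangle\le\sqrt2\,D\,\|\nu_K\|_1$.*

*Proof.* If $y$ minimizes over $\mathcal W$ a convex quadratic $F$ with Hessian $\mathrm{diag}(V)$, then $F(w)\ge F(y)+\frac12\|w-y\|_V^2$. Apply this to $y_k$ with comparator $w$, and to $z_k$ with comparator $y_k$. Adding the two inequalities gives
$$\begin{aligned}\langle\ell_k,z_k-w\rangle\le{}&\tfrac12\|w-y_{k-1}\|^2_{V_{k-1}}-\tfrac12\|w-y_k\|^2_{V_k}+\tfrac12\|w-z_k\|^2_{V_k-V_{k-1}}\\&+\langle\ell_k-m_k,z_k-y_k\rangle-\tfrac12\|z_k-y_k\|_{V_k}^2 .\end{aligned}$$
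The first line sums to at most $\frac{D^2}2\|V_K\|_1=D\|\nu_K\|_1/\sqrt2$. The second line is at most
$$\sum_i\frac{\nu_{k,i}^2-\nu_{k-1,i}^2}{2V_{k,i}}\le \frac D{\sqrt2}\big(\|\nu_k\|_1-\|\nu_{k-1}\|_1\big),$$
which telescopes. □

Take $m_t=0$, $w_t=z_t=y_{t-1}$ and $\ell_t=\tilde g_t$, where $g_t=g(w_t)$. This is sparsified AdaGrad. By convexity and unbiasedness, any online choice of probabilities gives
$$\mathbb E\sum_{t=1}^T\big(f(w_t)-f(w^*)\big)\le\sqrt2\,D\;\mathbb E\sum_{i=1}^d\|\tilde g_{1:T,i}\|.\tag{3}$$

**Remark 1.** AMSGrad with fixed $\beta_2$ and learning rate $\eta/\sqrt t$ satisfies no such bound. Take $f(w)=w$ on $[0,1]$, exact gradients, $w_1=1$, $\beta_1=0$ and a constant probability $p$. The AMSGrad normalizer satisfies $\hat v_t\ge(1-\beta_2)\tilde g_t^2$, so step $t$ has expected length at most $p\eta/\sqrt{(1-\beta_2)t}$. Hence $\mathbb Ew_t\ge1/2$ up to time $T=\lfloor(1-\beta_2)/(4p\eta)^2\rfloor$.

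As $p\to0$, the regret therefore has order $p^{-2}$, while $\mathbb E\|\tilde g_{1:T}\|\le\sqrt{T/p}$ has order at most $p^{-3/2}$. This example also contradicts Theorem 1 of [3], whose Lemma 2 exchanges a maximum with an expectation. We use no result of [3] below.

## 4 STRATEGY FOR UPDATING $p_t$

### 4.1 Formulation

Following the idea of [3], we choose the probabilities to control the right side of (3). Let $a\in[0,\infty)^d$ record the norms accumulated so far. Define $p=P(g,a)$ by
$$p_i=\min\Big\{1,\ \frac{|g_i|}{\sqrt{\mu(\mu+2a_i)}}\Big\},\qquad\text{where }\mu>0\text{ solves }\sum_ip_i=c.\tag{4}$$
If $g$ has at most $c$ nonzero entries, we instead set $\mu=0$ and let $p$ be the indicator of its support.

Deleting $\mu^2$ under the root gives the rule of [3]. With this term, every coordinate that is selected at random raises its accumulated norm by exactly $\mu$.

**Theorem 1.** *Let $g_1,\dots,g_T$ be square-integrable, where $g_t$ may depend on $\tilde g_1,\dots,\tilde g_{t-1}$. Sparsify $g_t$ with $p_t=P(g_t,a_{t-1})$, where $a_{t,i}=\|\tilde g_{1:t,i}\|$. Then*
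$$\mathbb E\sum_{i=1}^d\|\tilde g_{1:T,i}\|\le\frac3{2\sqrt2}\,\mathrm{OPT}.$$
*Consequently, under **A1–A3**, sparsified AdaGrad has expected regret at most $\frac32D\cdot\mathrm{OPT}$.*

For $p=P(g,a)$ and $q\in\mathcal Q(g)$, write
$$\delta_i=\sqrt{a_i^2+g_i^2/p_i^2}-a_i,\qquad\phi(g,a)=\sum_ip_i\delta_i,\qquad\psi(g,a,q)=\sum_i\Big(\sqrt{q_i^2a_i^2+g_i^2}-q_ia_i\Big).$$
Under the update $a\mapsto\sqrt{a^2+\tilde g^2}$ with probabilities $q$, the expected increase of $\|a\|_1$ is $\psi(g,a,q)$. This quantity is non-increasing in each $a_i$, and $\psi(g,a,p)=\phi(g,a)$.

**Lemma 2.** *For every $q\in\mathcal Q(g)$ and every $\pi$:*

*(a)* $\displaystyle\sum_i|g_i|\sqrt{\delta_i/\pi_i}\le\Big(\sum_i\frac{g_i^2}{q_i\pi_i}\Big)^{1/2}\phi(g,a)^{1/2}$;

*(b)* $\phi(g,a)\le2\,\psi(g,a,q)$.

*Proof.* We have $\delta_i=\mu$ if $0<p_i<1$, $\delta_i\ge\mu$ if $p_i=1$, and $\delta_i=0$ if $p_i=0$. In each case $(\delta_i-\mu)(q_i-p_i)\le0$. Also $\mu\sum_i(q_i-p_i)\le0$. Therefore
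$$\sum_iq_i\delta_i\le\phi,\tag{5}$$
and (a) follows by Cauchy–Schwarz.

For (b), restrict all sums to the support of $g$. The $i$-th term of $\psi$ equals $g_i^2/\big(\sqrt{q_i^2a_i^2+g_i^2}+q_ia_i\big)$, which is at least $p_i\delta_i/(1+q_i/p_i)$. By Cauchy–Schwarz and (5),
$$\phi^2\le\sum_i\frac{p_i\delta_i}{1+q_i/p_i}\cdot\sum_i(p_i+q_i)\delta_i\le2\psi\phi.\qquad\square$$

*Proof.* (of Theorem 1) Let $S=\mathbb E\|a_T\|_1=\mathbb E\sum_t\phi(g_t,a_{t-1})$. This is finite because $\phi(g,a)\le\|g\|_1$. If coordinate $i$ is sent at time $t$, then $\delta_{t,i}=a_{t,i}-a_{t-1,i}$, and concavity of the root gives
$$|\tilde g_{t,i}|\sqrt{\delta_{t,i}}=(a_{t,i}-a_{t-1,i})\sqrt{a_{t,i}+a_{t-1,i}}\ \ge\int_{a_{t-1,i}}^{a_{t,i}}\sqrt{2u}\,du .$$
If it is not sent, both sides vanish. The left side has conditional mean $|g_{t,i}|\sqrt{\delta_{t,i}}$.

Fix any schedule $(q_t)$ with finite objective, and put $o_i^2=\mathbb E\sum_tg_{t,i}^2/q_{t,i}$. Summing over $t$ and $i$, and using Lemma 2(a) and Cauchy–Schwarz,
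$$\frac{2\sqrt2}3\,\mathbb E\sum_i\frac{a_{T,i}^{3/2}}{\sqrt{\pi_i}}\le\mathbb E\sum_{t,i}|g_{t,i}|\sqrt{\delta_{t,i}/\pi_i}\le\Big(\sum_i\frac{o_i^2}{\pi_i}\Big)^{1/2}S^{1/2}.$$
By Jensen's inequality, $\sum_i\pi_i\,\mathbb E(a_{T,i}/\pi_i)^{3/2}\ge S^{3/2}$. Coordinates with $o_i=0$ vanish almost surely and can be omitted. Choosing $\pi_i\propto o_i$ yields $\frac{2\sqrt2}3S\le\sum_io_i$. The regret bound follows from (3). □

The dependence on the history matters. Let $c=1$ and $d=m+m^3$. Let $g_t$ be the indicator of the first $m$ coordinates together with one of the others, visited cyclically. Spending half the budget on each group gives $\mathrm{OPT}\le2\sqrt{2T}\,m^{3/2}$ when $m^3$ divides $T$.

A rule that shares the budget equally among equal magnitudes, as in [28], uses probability $1/(m+1)$ throughout. By the law of large numbers, it pays at least $m^2\sqrt T$ for large $T$. Its ratio is therefore $\Omega(d^{1/6})$.

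### 4.2 Optimality of the ratio

An *online sparsifier* computes $\tilde g_t$ from $g_1,\dots,g_t$ and its own randomness. We require only that $\tilde g_t$ have mean $g_t$ given the past, and at most $c$ nonzero entries in expectation.

**Theorem 2.** *Fix $c$ and $\rho<3/(2\sqrt2)$. There are $d$ and $T$ such that every online sparsifier has $\mathbb E\sum_i\|\tilde g_{1:T,i}\|>\rho\cdot\mathrm{OPT}$ on some deterministic sequence.*

We need a form of Davis's inequality [11], which is used again in Section 5.

**Lemma 3.** *If $x_1,\dots,x_n$ are martingale differences in a Euclidean space, then $\mathbb E\|\sum_tx_t\|\le4\,\mathbb E(\sum_t\|x_t\|^2)^{1/2}$.*

*Proof.* Let $X_t=\sum_{j\le t}x_j$, $u_t^2=\epsilon^2+\sum_{j\le t}\|x_j\|^2$ and $\Phi(X,u)=\sqrt{\|X\|^2+u^2}$. The function $\Phi$ is 1-Lipschitz in each argument, and its Hessian in $X$ is at most $I/u$. Apart from a mean-zero linear term, the increment of $\Phi(X_t,u_t)$ is thus at most
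$$u_t-u_{t-1}+\min\Big\{2\|x_t\|,\frac{\|x_t\|^2}{2u_{t-1}}\Big\}\le u_t-u_{t-1}+\frac{3\|x_t\|^2}{2u_{t-1}+\|x_t\|}\le4(u_t-u_{t-1}).$$
Sum over $t$, take expectations, and let $\epsilon\to0$. □

*Proof.* (of Theorem 2) We use a weighted version of the triangular instance from online matching [16]. Let $\omega$ be a uniform random permutation of $[d]$, and let $J_j=\{\omega(1),\dots,\omega(j)\}$. There are epochs $j=d,d-1,\dots,1$, each with $n$ rounds. In epoch $j$ the gradient is $n^{-1/2}j^{-2}\mathbf 1_{J_j}$.

**Step 1.** We bound OPT. In epoch $j$, give $\omega(i)$ the probability $\min\{1,c\sqrt i/\sum_{l\le j}\sqrt l\}$ for $i\le j$. The cap is inactive when $j\ge2c$. So for $i\ge2c$, the squared contribution of $\omega(i)$ is at most
$$\frac2{3c\sqrt i}\sum_{j\ge i}\frac{(j+1)^{3/2}}{j^4}=(1+o(1))\frac4{9ci^2}\qquad(i\to\infty).$$
The remaining contributions are bounded independently of $d$. Hence $\mathrm{OPT}\le(1+o(1))\frac{2\ln d}{3\sqrt c}$ as $d\to\infty$, for all $\omega$ and $n$.

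**Step 2.** We bound the online cost. Let $\theta_i=\big(c^{-1}\sum_{j=i}^dj^{-3}\big)^{1/2}$ and $\Theta=\sum_i\theta_i$. Comparison with an integral gives $\theta_i\ge(1/i-1/d)/\sqrt{2c}$, so $\Theta\ge(\ln d-1)/\sqrt{2c}$.

Fix $\epsilon\in(0,1)$. We claim that for large $n$ the cost, averaged over $\omega$, is at least $(1-\epsilon)^{5/2}\Theta$. We may assume it is at most $\Theta$.

For $i\le j$, let $X_{j,i}$ be the sum of $\tilde g_{t,\omega(i)}$ over epoch $j$, and let $N_{j,i}$ count its nonzero terms. Given everything the sparsifier has seen by the end of this epoch, $\omega(i)$ is uniform on $J_j$. Thus $\mathbb EN_{j,i}\le cn/j$.

Lemma 3, applied conditionally on $\omega$, gives $\mathbb E|X_{j,i}-\sqrt n\,j^{-2}|\le4(\Theta+1)$. Let $\mathcal E$ be the event that $X_{j,i}\ge(1-\epsilon)\sqrt n\,j^{-2}$ for all $i\le j$. By Markov's inequality, $\Pr(\mathcal E)\ge1-\epsilon$ once $\sqrt n\ge4d^4(\Theta+1)/\epsilon^2$. On $\mathcal E$, Cauchy–Schwarz gives
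$$\|\tilde g_{1:T,\omega(i)}\|\ge(1-\epsilon)\Big(\sum_{j=i}^d\frac{nj^{-4}}{N_{j,i}}\Big)^{1/2}.$$
The right side is decreasing in the $N_{j,i}$. It is also convex, being the $l_2$ norm of non-negative convex functions. Since $\mathbb E[N_{j,i}\mid\mathcal E]\le cn/((1-\epsilon)j)$, Jensen's inequality gives $\mathbb E\|\tilde g_{1:T,\omega(i)}\|\ge(1-\epsilon)^{5/2}\theta_i$. This proves the claim.

Some fixed $\omega$ has at least the average cost. Taking $d$ large and $\epsilon$ small completes the proof. □

### 4.3 Efficient implementation

Suppose $g$ has more than $c$ nonzero entries. The sum in (4) is continuous in $\mu$ and decreases from the support size to zero, strictly so once it is below the support size. The root is therefore unique, and it lies in $(0,\|g\|_1/c]$. Bisection finds it with $O(d)$ element-wise operations per step and no sorting. Our analysis takes the root to be exact.

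## 5 SPARSIFIED NON-SYNCHRONOUS ADAPTIVE OPTIMIZATION

To handle delay we add a smoothness assumption.

- **B1.** (Smoothness) For some $L\in(0,\infty)^d$, $\ \|\nabla f(w)-\nabla f(z)\|_{1/L}\le\|w-z\|_L$ for all $w,z\in\mathcal W$.

Equal $L_i$ give the assumption of [3]. Put $\Lambda=D^2\sum_iL_i$. Set $\alpha=2$ if $f$ is convex and satisfies this inequality on all of $\mathbb R^d$, and $\alpha=3/2$ otherwise.

### 5.1 Delay models

In round $t$ the server publishes a request, consisting of a query point $w_t$ and sparsification instructions. It then receives a time-stamped reply to request $t-\tau(t)$, if that index is positive. As in [3], only the replies count as communication. Delays are non-negative integers, independent of the samples and of the algorithm's coins.

- **C1.** Constant delay: $\tau(t)\equiv\tau$.
- **C2.** Random delay: $\mathbb E\,\tau(t)^2\le\tau^2$ for all $t$, with arbitrary dependence across rounds.

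### 5.2 The algorithm

Theorem 1 requires the up-to-date norms $a_{t-1}$, which a delayed worker does not have. We replace them by a short chain of *levels*. Each level sparsifies using the norms accumulated by the level below it, and these stay frozen while it runs. Up to a constant, each level takes the square root of the previous level's approximation ratio. Uniform sparsification has ratio at most $s^{-1/2}$, so
$$R=\lceil\log_2\log_2(2/s)\rceil$$
further levels suffice.

The server works in *phases*. It repeats one request throughout a phase and discards replies to earlier phases, as in [5, 27]. Workers sparsify the difference from a reference vector, as in [20]. Acceleration comes from combining hints with iterate averaging [10, 15, 17]. Partition $[d]$ into $M=\lceil1/s\rceil$ blocks of size at most $c$.

> **Algorithm 2: Multilevel sparsified AdaGrad**
>
> Input: $x_0\in\mathcal W$, and a batch size $B$ divisible by $2^R$.
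>
> Initialize Algorithm 1 at $y_0=x_0$, and set $a^{(0)}=\dots=a^{(R)}=0$. For stages $k=0,1,2,\dots$:
>
> 1. If $k\ge1$, pass $m_k=k\hat g_{k-1}$ to Algorithm 1, obtain $z_k$, and set $x_k=x_{k-1}+\frac2{k+1}(z_k-x_{k-1})$. All queries of this stage are at $x_k$.
> 2. *Pilot phase.* Each worker sends one block of its sample $g(x_k)$, chosen independently of the samples. Keep the first copy of each block until they form a full vector $h_k$.
> 3. *Level phases $j=0,\dots,R$.* Each worker sparsifies $r=(k+1)(g(x_k)-h_k)$, using $p\equiv s$ if $j=0$ and $p=P(r,a^{(j-1)})$ otherwise. Accept $n_j=2^{j-R}B$ replies. After each one, set $a^{(j)}\leftarrow\sqrt{(a^{(j)})^2+\tilde r^2}$.
> 4. Set $\hat g_k=h_k+\frac1{(k+1)B}\sum\tilde r$, summing over this stage's level-$R$ replies. If $k\ge1$, pass $\ell_k=k\hat g_k$ to Algorithm 1.

Every reply has at most $c$ coordinates in expectation. The algorithm uses neither $L$, nor the noise distribution, nor $T$.

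### 5.3 Theoretical results

**Theorem 3.** *Under **A1–A3** and **B1**, for every $K\ge1$, Algorithm 2 satisfies*
$$\mathbb Ef(x_K)-f(w^*)\le\frac{330\,D\,\Sigma_c}{\sqrt{BK}}+\frac{11\,\Lambda}{K^\alpha}.$$
*The bound also holds conditionally on the delays and the pilot block choices.*

Conditioning on the delays and block choices fixes which replies are accepted. These replies use independent fresh samples, so the iterates have the same law as in a run without delay. We analyze such a run through the end of stage $K$.

Fix $\pi$ and let $\Sigma^2=\sup_w\mathbb EN_\pi(\xi(w))^2$. Write $\sum_{(j)}$ for a sum over all accepted level-$j$ replies in stages $0,\dots,K$. Let $\bar a^{(j)}$ be the final value of $a^{(j)}$, and set
$$S_j=\mathbb E\|\bar a^{(j)}\|_1,\qquad U_j=(1+\sqrt2)\,\Sigma\,\Big(n_j\sum_{k=0}^K(k+1)^2\Big)^{1/2}.$$
Each $S_j$ is finite, since $S_j\le\mathbb E\sum_{(j)}\|r\|_1$.

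**Lemma 4.** $\ \mathbb E\sum_{(j)}N_\pi(r)^2\le U_j^2$.

*Proof.* Condition on $x_k$. Then $r=(k+1)(\xi-\xi')$, where $\xi$ is the worker's noise and $\xi'=h_k-\nabla f(x_k)$. The blocks of $\xi'$ are independent, and each has the law of the same block of $\xi$.

Let $Y_l$ be the sum of $|\xi_i|/\sqrt{\pi_i}$ over block $l$, and define $Y_l'$ likewise from $\xi'$. Then
$$\mathbb E\Big(\sum_lY'_l\Big)^2\le\sum_l\mathbb EY_l^2+\Big(\sum_l\mathbb EY_l\Big)^2\le2\,\mathbb E\Big(\sum_lY_l\Big)^2.$$
The first term of $N_\pi^2$ has the same mean for $\xi$ and $\xi'$. Hence $\mathbb EN_\pi(\xi')^2\le2\Sigma^2$, and the triangle inequality finishes the proof. □

The next lemma controls the effect of using frozen norms.

**Lemma 5.** *For $j\ge1$, $\ \mathbb E\sum_{(j)}\phi(r,a^{(j-1)})\le4S_{j-1}$, where $a^{(j-1)}$ is the value used for the reply in question.*

*Proof.* Fix a stage and condition on the history before its level $j-1$. The residuals $r$ at levels $j-1$ and $j$ are then i.i.d., and level $j-1$ uses a fixed map $r\mapsto q(r)\in\mathcal Q(r)$. Define $\Psi(a)=\mathbb E_r\,\psi(r,a,q(r))$. It is non-increasing in $a$, and Lemma 2(b) gives $\mathbb E_r\,\phi(r,a)\le2\Psi(a)$.

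Let $a_0\le\dots\le a_n$, with $n=n_{j-1}$, be the successive values of $a^{(j-1)}$ in this phase. Then
$$\mathbb E\big[\|a_n\|_1-\|a_0\|_1\big]=\sum_{t=1}^n\mathbb E\Psi(a_{t-1})\ge n\,\mathbb E\Psi(a_n).$$
Level $j$ accepts $2n$ replies, all formed with $a_n$. Its expected contribution is therefore at most $4n\,\mathbb E\Psi(a_n)$. Summing over stages proves the lemma. □

**Lemma 6.** *$S_j\le3\,s^{-2^{-j-1}}U_j$ for $0\le j\le R$. In particular, $S_R\le3\sqrt2\,U_R$.*

*Proof.* Assume $\Sigma>0$, since otherwise all residuals vanish. For $j=0$, Cauchy–Schwarz and Lemma 4 give
$$S_0\le\Big(\mathbb E\sum_{(0)}\sum_i\frac{r_i^2}{s\pi_i}\Big)^{1/2}\le s^{-1/2}U_0.$$

Let $j\ge1$ and $v=2\bar a^{(j-1)}+\bar a^{(j)}$. Whenever a level-$j$ reply contains coordinate $i$, we have
$$\delta_i\ge\frac{\tilde r_i^2}{2a_i^{(j-1)}+|\tilde r_i|}\ge\frac{\tilde r_i^2}{v_i}.$$
Combining this with unbiasedness, Lemma 2(a), (1), and Lemmas 4 and 5,
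$$\mathbb E\sum_i\frac{(\bar a_i^{(j)})^2}{\sqrt{v_i\pi_i}}\le\mathbb E\sum_{(j)}\sum_i|\tilde r_i|\sqrt{\delta_i/\pi_i}=\mathbb E\sum_{(j)}\sum_i|r_i|\sqrt{\delta_i/\pi_i}\le2U_j\sqrt{S_{j-1}}.$$
Also $\mathbb E\sum_i\sqrt{v_i\pi_i}\le\sqrt{2S_{j-1}+S_j}$. By Cauchy–Schwarz, $S_j^2$ is at most the product of these two bounds. Thus
$$S_j^4\le4U_j^2\,S_{j-1}(2S_{j-1}+S_j).$$

Suppose $S_{j-1}\le3uU_{j-1}$ with $u\ge1$, and put $\rho=S_j/U_j$. Since $U_j=\sqrt2\,U_{j-1}$, we get $\rho^4\le36u^2+6\sqrt2\,u\rho$. If $\rho>3\sqrt u$, dividing by $\rho^4$ gives $1\le\frac{36}{81}+\frac{6\sqrt2}{27}<1$, a contradiction. So $\rho\le3\sqrt u$, which completes the induction. The last claim uses $2^R\ge\log_2(1/s)$. □

*Proof.* (of Theorem 3) Write $A_k=k(k+1)/2$, $\ e_k=\hat g_k-\nabla f(x_k)$, $\ \Delta_k=\nabla f(x_k)-\nabla f(x_{k-1})$, and
$$\mathcal B_k=f(x_{k-1})-f(x_k)-\langle\nabla f(x_k),x_{k-1}-x_k\rangle\ge0.$$

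**Step 1.** We decompose the error as in [15]. Since $k(x_k-z_k)=A_{k-1}(x_{k-1}-x_k)$, convexity gives
$$k\big(f(x_k)-f(w^*)\big)\le A_{k-1}\big(f(x_{k-1})-f(x_k)-\mathcal B_k\big)+k\langle\nabla f(x_k),z_k-w^*\rangle.$$
Sum over $k=1,\dots,K$. The estimate $\hat g_k$ is unbiased given the earlier stages, so in expectation $k\nabla f(x_k)$ may be replaced by $\ell_k$. Apply Lemma 1 with $\ell_k-m_k=k(\Delta_k+e_k-e_{k-1})$. The triangle inequality gives
$$A_K\,\big(\mathbb Ef(x_K)-f(w^*)\big)\le\mathbb E[I]+\mathbb E[II],$$
where
$$I=\sqrt2D\sum_i\Big(\sum_{k=1}^Kk^2\Delta_{k,i}^2\Big)^{1/2}-\sum_{k=1}^KA_{k-1}\mathcal B_k,\qquad II=2\sqrt2D\sum_i\Big(\sum_{k=0}^K(k+1)^2e_{k,i}^2\Big)^{1/2}.$$

**Step 2.** We bound $I$. By **A2** and **B1**, $\|\Delta_k\|_{1/L}\le2\sqrt\Lambda/(k+1)$. Cauchy–Schwarz then gives $I\le2\sqrt2\,\Lambda\sqrt K$, so $I/A_K\le11\Lambda/K^{3/2}$.

If $\alpha=2$, we also have $\mathcal B_k\ge\frac12\|\Delta_k\|_{1/L}^2$. This is the standard inequality for smooth convex functions on $\mathbb R^d$ [23, Theorem 2.1.5], after rescaling the coordinates. Let $G_i^2=\sum_{k=2}^Kk^2\Delta_{k,i}^2$. Since $A_{k-1}\ge k^2/4$ for $k\ge2$, and $D\|\Delta_1\|_1\le\Lambda$,
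$$I\le\sqrt2\,\Lambda+\sum_i\Big(\sqrt2DG_i-\frac{G_i^2}{8L_i}\Big)\le(\sqrt2+4)\Lambda.$$
Hence $I/A_K\le11\Lambda/K^2$.

**Step 3.** We bound $II$. A level-$R$ reply in stage $k$ has conditional mean $\bar r=(k+1)(\nabla f(x_k)-h_k)$. For fixed $i$, the vector $\big(B(k+1)e_{k,i}\big)_{k=0}^K$ is the final value of a martingale in $\mathbb R^{K+1}$, in which each such reply adds $\tilde r_i-\bar r_i$ to position $k$. Lemma 3 yields
$$\mathbb E[II]\le\frac{8\sqrt2D}B\Big(S_R+\mathbb E\sum_i\Big(\sum_{(R)}\bar r_i^2\Big)^{1/2}\Big).$$
By Cauchy–Schwarz, Jensen's inequality and Lemma 4, the last expectation is at most $\big(\mathbb E\sum_{(R)}\sum_ir_i^2/\pi_i\big)^{1/2}\le U_R$. Now use Lemma 6, $n_R=B$, and $\sum_{k=0}^K(k+1)^2\le5A_K^2/K$:
$$\frac{\mathbb E[II]}{A_K}\le8\sqrt2\,(3\sqrt2+1)(1+\sqrt2)\sqrt5\,\frac{D\Sigma}{\sqrt{BK}}\le\frac{330\,D\Sigma}{\sqrt{BK}}.$$
The algorithm does not depend on $\pi$, so we may take the infimum over $\pi$. □

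It remains to count how many stages fit into $T$ rounds. Let $\hat w_T$ be the current query point after $T$ rounds, and let $F_0=f(x_0)-f(w^*)$.

**Corollary 1.** *(Constant Delay) Assume **C1** and the conditions of Theorem 3, and request the pilot blocks cyclically. Let $H=(R+2)\tau+M$, and let $B$ be the least multiple of $2^R$ with $B\ge H$. For $T\ge6H$,*
$$\mathbb Ef(\hat w_T)-f(w^*)=O\Big(\frac{D\Sigma_c}{\sqrt T}+\Lambda\Big(\frac HT\Big)^\alpha\Big).$$
*For every $T$ and either value of $\alpha$,*
$$\mathbb E\sum_{t=1}^T\big(f(w_t)-f(w^*)\big)=O\big(D\Sigma_c\sqrt T+(\Lambda+F_0)H\big).$$

*Proof.* Since $2^R\le2\log_2(2M)\le2M$, we have $B\le2H$. A phase that needs $n$ replies lasts $\tau+n$ rounds. A stage therefore lasts at least $B$ and at most $H+2B\le3B$ rounds. So at least $\lfloor T/(3B)\rfloor\ge T/(6B)$ stages are completed, and Theorem 3 gives the first bound.

The expected regret is at most
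$$3B\Big[F_0+\sum_{1\le k\le T/B}\Big(\frac{330D\Sigma_c}{\sqrt{Bk}}+\frac{11\Lambda}{k^{3/2}}\Big)\Big],$$
which gives the second bound. □

**Corollary 2.** *(Random Delay) Assume **C2** and the conditions of Theorem 3, and let each pilot reply use an independent uniformly random block. Let $H=(R+2)\tau+M\ln(eM)$, and choose $B$ from $H$ as above. Then*
$$\mathbb Ef(\hat w_T)-f(w^*)=O\Big(\frac{D\Sigma_c}{\sqrt T}+(\Lambda+F_0)\Big(\frac HT\Big)^\alpha\Big).$$

*Proof.* Let $\bar\tau=\frac1T\sum_{t\le T}\tau(t)$, so that $\mathbb E\bar\tau^2\le\tau^2$. At least $T/2$ rounds have $\tau(t)\le2\bar\tau$. In any one phase, at most $2\bar\tau$ of these rounds fail to deliver a reply to that phase's own request.

Let $C_k$ be the number of fresh replies needed by the pilot of stage $k$, and put $C^*=\sup_n\frac1n\sum_{k<n}C_k$. If exactly $K$ stages are completed, then
$$T/2\le(K+1)\big(C^*+2B+2(R+2)\bar\tau\big).$$
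The $C_k$ are i.i.d. sums of geometric variables with success probabilities $l/M$, $l\in[M]$. Thus $(\mathbb EC_0^2)^{1/2}\le\sqrt2M\ln(eM)$. Their averages form a reverse martingale, so Doob's inequality gives $\mathbb E(C^*)^2\le4\,\mathbb EC_0^2$. It follows that $\mathbb E(K+1)^{-2}=O(H^2/T^2)$.

The number $K$ is determined by the delays and block choices. Conditionally on these, Theorem 3 bounds the error by
$$O\Big(\frac{D\Sigma_c}{\sqrt{B(K+1)}}+\frac{\Lambda+F_0}{(K+1)^\alpha}\Big),$$
where $F_0$ covers the case $K=0$. Jensen's inequality and $B\ge H$ finish the proof. □

The regret bound of Corollary 1 is the direct counterpart of Theorem 3 in [3]. With the other parameters fixed, the delay term of [3] is negligible for $\tau$ up to about $T^{1/4}$. Our regret bound allows $\tau$ of order $T^{1/2}$, and our accelerated bound allows order $T^{3/4}$.

To compare with Euclidean rates, take a cube of $l_2$ diameter $D_2$, all $L_i=L_0$, and $\alpha=2$. By (2), the error in Corollary 1 is
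$$O\Big(\frac{D_2\sigma}{\sqrt{sT}}+\frac{L_0D_2^2H^2}{T^2}\Big)$$
even for the worst noise. At $c=d$, this is the constant-delay rate of [5], obtained without knowing $L_0$ or $\sigma$. As usual for diagonal methods, the comparison is less favorable on round domains.

## 6 OPTIMALITY OF THE NOISE TERM

Consider the following class of *$b$-bit protocols*, with no delay. In each round a worker draws one stochastic gradient $g$. The server receives $|g|$ for free, together with a binary string $Y$ computed from $g$, the past transcript and fresh shared coins. Given $|g|$, the transcript and the coins, the possible strings are prefix-free. For every $g$ and every transcript, the expected length of $Y$ is at most $b$.

Any sparsifier whose probabilities depend only on $|g|$ and the past transcript is a $c$-bit protocol, since only the selected signs need to be sent. This includes the rules of [3, 28] and of Theorem 1.

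For a random vector $Z$, let $\Sigma_b(Z)^2=\inf_\pi\mathbb EN_\pi(Z)^2$, with $b$ in place of $c$ in the definition of $N_\pi$.

**Theorem 4.** *Let $Z\in[0,\infty)^d$ be bounded, with $\mathbb EZ_i>0$ for all $i$, and let $\mathcal W=[-D/2,D/2]^d$. There is $T_0(Z,b)$ with the following property. For every $T\ge T_0$ and every $T$-round $b$-bit protocol with output $\hat w\in\mathcal W$, there are a linear $f$ and an unbiased oracle with $|g|$ distributed as $Z$ such that*
$$\mathbb Ef(\hat w)-f(w^*)\ge\frac{D\,\Sigma_b(Z)}{24\sqrt T}.$$

The proof combines Assouad's method with an information bound of the type used in [1, 7, 18]. The additional step is to fit the hard instance to the law of $Z$. Instance-dependent bounds for estimating discrete distributions appear in [9].

*Proof.* **Step 1.** We construct the instance. The function $\pi\mapsto\mathbb EN_\pi(Z)^2$ diverges at the boundary of the simplex, so it has an interior minimizer $\pi$, with value $F=\Sigma_b(Z)^2$. Put
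$$\lambda=\frac1b\sum_j\frac{Z_j}{\sqrt{\pi_j}},\qquad\zeta_i=\frac{Z_i}{\pi_i}+\frac\lambda{\sqrt{\pi_i}}.$$
The $i$-th partial derivative at $\pi$ is $-\mathbb E[Z_i\zeta_i]/\pi_i$, and by optimality it does not depend on $i$. Since $\sum_i\mathbb E[Z_i\zeta_i]=F$, we get $\mathbb E[Z_i\zeta_i]=F\pi_i$.

Let $\gamma=1/(6\sqrt{TF})$, and take $T$ large enough that $\gamma\zeta_i\le1/3$ always. For $v\in\{\pm1\}^d$, let $g_i=Z_i\epsilon_i$. Given $Z$, the signs $\epsilon_i$ are independent with means $m_i=\gamma v_i\zeta_i$. This is an unbiased oracle for $f_v(w)=\gamma F\sum_i\pi_iv_iw_i$.

**Step 2.** We bound the information in one round. Fix $v$, and condition on the past, on $Z$ and on the coins. Let $\iota_i=\mathbb E(\mathbb E[\epsilon_i\mid Y]-m_i)^2\le1$. Pinsker's inequality, independence of the signs, and the entropy bound for prefix-free codes give
$$\sum_i\iota_i\le2\sum_iI(\epsilon_i;Y)\le2I(\epsilon;Y)\le2\ln2\cdot\mathbb E\,\mathrm{length}(Y).$$

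Flipping $v_i$ multiplies the likelihood of $\epsilon$ by $1-2m_i(\epsilon_i-m_i)/(1-m_i^2)$, which is at least $1/2$. The likelihood ratio of $Y$ is the conditional mean of this factor. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, the KL divergence between the two laws of $Y$ is at most
$$\frac{4m_i^2\,\iota_i}{(1-m_i^2)^2}\le\frac{81}{16}\gamma^2\zeta_i^2\,\iota_i.$$

Let $\mathbb P_v$ be the law of the transcript, and let $v^{(i)}$ be $v$ with entry $i$ flipped. Use $\pi_i\zeta_i^2\le2Z_i^2/\pi_i+2\lambda^2$, average over the coins, and apply the chain rule:
$$\sum_i\pi_i\,\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^{(i)}})\le\frac{81}{16}\gamma^2T\;\mathbb E\Big[2\sum_i\frac{Z_i^2}{\pi_i}+4\ln2\cdot b\lambda^2\Big]\le15\gamma^2TF<\frac12.$$

**Step 3.** By Pinsker's and Jensen's inequalities, $\sum_i\pi_i\mathrm{TV}(\mathbb P_v,\mathbb P_{v^{(i)}})\le1/2$. The error under $v$ is $\gamma F\sum_i\pi_i(D/2+v_i\hat w_i)$, and
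$$|\mathbb E_v\hat w_i-\mathbb E_{v^{(i)}}\hat w_i|\le D\cdot\mathrm{TV}(\mathbb P_v,\mathbb P_{v^{(i)}}).$$
Pair $v$ with $v^{(i)}$ and average over $v$. The expected error is at least $\gamma FD/4=D\sqrt F/(24\sqrt T)$. □

For oracles with $|g|$ distributed as $Z$, (1) and Cauchy–Schwarz give $\mathrm{OPT}\le\sqrt T\,\Sigma_c(Z)$. By Theorems 1 and 4, the minimax error of $c$-bit protocols for large $T$ lies between $\frac1{24}$ and $\frac32$ times $D\Sigma_c(Z)/\sqrt T$.

These oracles also have $\Sigma_c\le2\Sigma_c(Z)$, so the leading term of Corollaries 1 and 2 attains the same order despite the delay. Algorithm 2 selects by $|g-h_k|$ and sends real values, so it is not itself a $c$-bit protocol. However, $\Sigma_{\kappa c}(Z)\ge\Sigma_c(Z)/\sqrt\kappa$ for $\kappa\ge1$. No protocol with $\kappa c$ bits per message can therefore improve that term, over this class of oracles, by more than a factor $O(\sqrt\kappa)$.

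## 7 CONCLUSION

Selection probabilities for adaptive methods can be chosen online with the optimal competitive ratio $3/(2\sqrt2)$. A chain of $O(\log\log(4d/c))$ levels carries the resulting noise dependence over to delayed gradients and is compatible with acceleration. Our lower bounds concern the competitive ratio and the noise term. We do not know whether the $\log\log$ factor on the delay, or the additive $d/c$ in the smoothness term, is necessary.
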